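# Efficient inference on counterfactual distributions using one-pass martingale posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martingale posteriors express uncertainty about entire counterfactual distributions, but convergence of predictive resampling does not imply that credible sets cover the truth. We construct a predictive rule for which they do. It is a single recursion, applied to observed and imputed data alike. It always returns probability distributions, and its observational and interventional predictives are exact martingales. Suppose that the propensity score and the conditional outcome density have Hölder smoothness $\alpha$ and $\beta$ in $d$ covariates. We prove an efficient functional Bernstein–von Mises theorem for the counterfactual distribution functions whenever $\alpha+\beta>d/2$. Below this threshold, no method attains the root-$n$ rate uniformly. The rule does not know $\alpha$, $\beta$ or the estimand, fits no propensity model, and needs no smoothness of the covariate density. The same uncorrected posterior draws give calibrated inference on quantiles, effects on the treated and complier distributions. After smoothing, they also do so for densities and conditional effects.

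## 1 Introduction

A treatment can change the shape of an outcome distribution as well as its centre. An analyst will then want to examine several features of the counterfactual distributions, each with a reliable statement of uncertainty. Steiner and Steel (2026) obtain all such features from one martingale posterior (Fong et al., 2023), by imputing future observations and averaging the resulting outcome predictive over the covariates. Their theory concerns convergence of the imputation for a fixed dataset. They leave open whether martingale posteriors can be connected to the efficient influence functions of causal inference. We resolve this question for the estimands in their main text, under the boundedness and smoothness conditions of Section 3.

Predictive credible sets need not be calibrated (Frazier and Wang, 2026). Positive results include those of Fong and Yiu (2026) for parametric rules and Wang et al. (2026) for bagged martingale posteriors. In causal problems, Bayesian efficiency has been obtained through propensity-dependent priors (Ray and van der Vaart, 2020), or by correcting posterior draws with an estimated influence function (Breunig et al., 2025; Yiu et al., 2025). Melnychuk et al. (2026) apply such a correction to martingale posteriors, and Ohnishi and Li (2026) treat a corrected process of estimands. These corrections are specific to the target, and the corrected draws need not be distributions. Their theory requires the product of two nuisance errors to be $o(n^{-1/2})$. At minimax nuisance rates this means $\sqrt{\alpha\beta}>d/2$.

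The frequentist limit is lower. Higher-order influence functions estimate a counterfactual mean efficiently when $\alpha+\beta>d/2$ (Robins et al., 2008), and this threshold cannot be improved (Robins et al., 2009). When $\alpha=\beta$, it halves the smoothness required. Liu et al. (2017) reach it without smoothness of the covariate density, using U-statistics of growing order. Undersmoothed series estimators reach it in special cases (Newey and Robins, 2018). These methods estimate a chosen functional and do not provide a predictive distribution or a posterior.

We show that one coherent predictive rule reaches this limit for entire counterfactual distributions, and that its martingale posterior has the correct spread. The recursion itself removes the bias. Because it is linear and uses each observation once, its expectation follows a population recursion exactly. The error left at the fixed point is a product of two approximation errors, with no contribution from estimation noise. Linear updates can produce negative densities, and we prevent this by coarsening the covariate resolution as the outcome resolution becomes finer.

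Several ingredients are known. The exact recursion for the mean is classical for least-mean-squares filters (Widrow et al., 1976), and the product form of the projection bias is used by Newey and Robins (2018). Trading one resolution against another is the idea behind sparse grids (Bungartz and Griebel, 2004). Our tightness argument follows the multiscale approach of Castillo and Nickl (2014). Online estimators with an explicit first-order influence function appear in van der Laan and Lendle (2014).

## 2 Preliminaries

### 2.1 Setting and notation

The data $\mathcal D_{1:n}$ are $n$ independent copies of $(Y,X,W)\sim P$. The outcome $Y$ lies in $[0,1]$, the treatment $X$ lies in a finite set, and the covariates $W$ lie in $[0,1]^d$. We write $p$ for densities under $P$, $\mu$ for the law of $(X,W)$, $\mathbb P_n$ for the empirical measure, and $\mu[f]$ for an integral.

For a treatment level $x$, a known weight $a$ and a function $g$ of the outcome, define

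$$
m_g(w)=\int g(y)\,p(y\mid x,w)\,dy,\qquad \Psi(g)=\mathbb E[a(X,W)\,m_g(W)],\qquad F(y)=\Psi(1_{[0,y]}).\tag{1}
$$

The dependence on $(x,a)$ is suppressed. With $\gamma(w)=\mathbb E[a(X,W)\mid W=w]/p(x\mid w)$, the efficient influence function has the usual form (see Hahn, 1998)

$$
\varphi_g=\chi_g+a(X,W)m_g(W)-\Psi(g),\qquad \chi_g=1\{X=x\}\,\gamma(W)\{g(Y)-m_g(W)\}.\tag{2}
$$

We abbreviate $\varphi_{1_{[0,y]}}$ to $\varphi_y$.

### 2.2 Martingale posterior distributions

After $i$ observations, a predictive rule provides a law $\mu_i$ for $(X,W)$ and a conditional density $p_i(y\mid x,w)$. Substituting these into (1) defines $m_{i,g}$, $\Psi_i$ and $F_i$. For $i>n$, the $i$th observation is drawn from $(\mu_{i-1},p_{i-1})$ and then treated as data. The martingale posterior of $F$ is the conditional law of $F_\infty=\lim_iF_i$ given $\mathcal D_{1:n}$.

### 2.3 The predictive rule

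All tuning constants depend only on $n$ and $d$. Put $\ell=\lceil\log n\rceil$, $n_0=\lceil n/\ell^5\rceil$ and $n_1=3\ell n_0$. The step sizes are

$$
\eta_i=0\quad(i\le n_0),\qquad \eta_i=1/n_0\quad(n_0<i\le n_1),\qquad \eta_i=1/i\quad(i>n_1).\tag{3}
$$

For $j\ge0$, let $h_j$ be the smallest integer power of two with $h_j^d\ge 2^j\ell^9/n$. Let $J$ be the largest $j$ with $h_j\le e^{-\sqrt\ell}$. We take $n$ large enough that $J$ exists and $n_1<n$. For $j\le J$, let $\mathcal C_j$ be the partition of $[0,1]^d$ into cubes of side $h_j$.

#### 2.3.1 A stratified Bayesian bootstrap

A *stratum* is a set $\{x\}\times c$ with $c\in\mathcal C_J$. Let $S_i$ be the stratum containing $(X_i,W_i)$. For $i\le n_0$, $\mu_i$ is the empirical law of the first $i$ pairs. Afterwards,

$$
\mu_i=\frac{i-1}{i}\,\mu_{i-1}+\frac1i\,\mu_{i-1}(\cdot\mid S_i).\tag{4}
$$

If $\mu_{i-1}(S_i)=0$, the conditional law is replaced by the point mass at $(X_i,W_i)$. Thus every observation informs the stratum probabilities, while the first $n_0$ determine the law within strata. Urns of this kind are studied by Berti et al. (2023).

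#### 2.3.2 Recursive multiscale updates

For a cube $c$, let $q_c(w)$ be the vector of monomials of degree at most $d$, in coordinates that map $c$ onto the unit cube. Set $q_c=0$ outside $c$. For each treatment level $x$, define

$$
\hat\Sigma_c=\frac1{n_0}\sum_{i\le n_0}1\{X_i=x\}\,q_c(W_i)q_c(W_i)^\top,\qquad K_j^x(w,w')=\sum_{c\in\mathcal C_j}q_c(w)^\top H_c\,q_c(w'),
$$

where $H_c$ is the pseudo-inverse of $\hat\Sigma_c$. Let $\psi_{jk}$, $0\le k<2^j$, be the orthonormal Haar wavelets on $[0,1]$, and put $D_j(y,y')=\sum_k\psi_{jk}(y)\psi_{jk}(y')$.

Starting from $p_0\equiv1$, observation $i$ updates the density at treatment level $X_i$ only:

$$
\begin{aligned}
p_i(y\mid X_i,w)&=p_{i-1}(y\mid X_i,w)+\lambda_i\eta_i\,U_i(y,w;Y_i),\\
U_i(y,w;y')&=\sum_{j=0}^JK_j^{X_i}(w,W_i)\Big\{D_j(y,y')-\int D_j(y,t)\,p_{i-1}(t\mid X_i,W_i)\,dt\Big\}.
\end{aligned}\tag{5}
$$

Here $\lambda_i$ is the largest $\lambda\in[0,1]$ such that $p_{i-1}(y\mid X_i,w)+\lambda\eta_iU_i(y,w;y')\ge0$ for all $y,w,y'$. In particular, $\lambda_i$ is chosen before $Y_i$ is seen. For $i\le n_0$, the density is unchanged and $\lambda_i=1$.

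## 3 Martingale posterior inference on counterfactual distributions

**Assumption 1 (Consistency and unconfoundedness).** The potential outcomes satisfy $Y=Y(X)$, and $Y(x)$ is independent of $X$ given $W$ for every $x$.

**Assumption 2 (Overlap and boundedness).** The functions $p(w)$, $p(x\mid w)$ and $p(y\mid x,w)$ take values in $[1/M,M]$.

**Assumption 3 (Smoothness in the covariates).** For some $\alpha,\beta>0$ and all $x,y$, the $\alpha$-Hölder norm of $p(x\mid\cdot)$ and the $\beta$-Hölder norm of $p(y\mid x,\cdot)$ are at most $M$.

The $\alpha$-Hölder norm bounds the derivatives up to order $\lceil\alpha\rceil-1$ and the Hölder constants, with exponent $\alpha-\lceil\alpha\rceil+1$, of the highest ones. Let $\mathcal P$ be the set of laws satisfying Assumptions 2 and 3. No continuity is required of $p(w)$, or of $p(y\mid x,w)$ in $y$.

Assumption 1 serves only to interpret (1), giving $\Psi(g)=\mathbb E[a(X,W)g(Y(x))]$. For $a=1$, $F$ is the distribution function of $Y(x)$. For $a=1\{X=1\}$, the ratio $F/F(1)$ is its distribution function among the treated.

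> **Algorithm 1: One-pass martingale posterior sampling**
>
> 1. Apply the updates of Section 2.3 to the observations $i=1,\dots,n$.
> 2. For $i=n+1,n+2,\dots$, draw $(X_i,W_i)\sim\mu_{i-1}$ and $Y_i\sim p_{i-1}(\cdot\mid X_i,W_i)$, and apply the same updates.
> 3. Evaluate any estimand (1) at the limit $(\mu_\infty,p_\infty)$.
> 4. Repeat steps 2 and 3 independently for further draws.

The first result holds for every dataset. All theorems are proved in Appendix A.

**Theorem 1 (Exact coherence).** *Every $p_i(\cdot\mid x,w)$ is a probability density. Under predictive resampling, $\mu_i$, $p_i$, their joint law and $\Psi_i(g)$, for bounded $a$ and $g$, are martingales. Almost surely, $\mu_i$ converges in total variation and $p_i$ converges uniformly. In particular, $F_n$ is the posterior mean of $F_\infty$.*

The interventional predictive is an exact martingale because the outcome update has mean zero even after conditioning on the new treatment and covariates. Yiu et al. (2022) also impose coherence factor by factor.

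For the main result, fix finitely many pairs $(x,a)$, with $a$ infinitely differentiable in $w$, and collect their functions $F$ in a vector. Let $\mathbb G_P$ be the centred Gaussian process with covariance $\mathbb E[\varphi_y\varphi_{y'}^\top]$. Let $d_{\rm BL}$ be the bounded Lipschitz distance between laws of continuous functions under the supremum norm.

**Theorem 2 (Efficient Bernstein–von Mises theorem).** *Suppose that $\alpha+\beta>d/2$. The following statements hold uniformly over $P\in\mathcal P$.*

*(i) The posterior mean is efficient:*

$$
\sup_y\big|F_n(y)-F(y)-\mathbb P_n[\varphi_y]\big|=o_P(n^{-1/2}),\qquad d_{\rm BL}\big(\mathcal L\{\sqrt n(F_n-F)\},\mathcal L\{\mathbb G_P\}\big)\to0.
$$

*(ii) The martingale posterior has the same limit:*

$$
d_{\rm BL}\big(\mathcal L\{\sqrt n(F_\infty-F_n)\mid\mathcal D_{1:n}\},\ \mathcal L\{\mathbb G_P\}\big)=o_P(1).
$$

Supremum-norm credible bands for a counterfactual distribution function, centred at $F_n$, therefore have asymptotically exact coverage. For fixed $P$, both limits pass through any Hadamard differentiable map by the delta method (van der Vaart and Wellner, 1996, Section 3.9). This covers distributions among the treated. It also covers quantile treatment effects when the counterfactual densities are continuous.

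The threshold cannot be lowered. Robins et al. (2009) consider a binary outcome missing at random, with $\alpha$-Hölder propensity and $\beta$-Hölder regression. They show that if $\alpha+\beta<d/2$, the minimax rate for its mean is no faster than $n^{-2(\alpha+\beta)/(2\alpha+2\beta+d)}$, which is slower than $n^{-1/2}$. Their construction keeps the propensity and regression near $1/2$ and the covariate density near one. To embed it here, take an independent uniform variable $U$, replace an observed binary outcome $Y$ by $(Y+U)/2$, and replace a missing one by $U$. The resulting laws lie in $\mathcal P$ for large $M$, and their estimand is $1-F(1/2)$ with $x=1$ and $a=1$. Hence no procedure satisfies (i) below the threshold.

The proof also supplies the link to influence functions that Steiner and Steel (2026) asked for. For fixed $g$ of bounded variation, Lemma 4 gives

$$
\Psi_\infty(g)-\Psi_n(g)=(\mu_\infty-\mu_n)[a\,m_{n,g}]+\sum_{i>n}\frac{1\{X_i=x\}\gamma(W_i)}{i}\{g(Y_i)-m_{i-1,g}(W_i)\}+o_P(n^{-1/2}).\tag{6}
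$$

The two terms correspond to the two parts of (2). To first order, the rule performs the influence function update for each of these estimands, although $\gamma$ appears nowhere in its definition.

### 3.1 Practical considerations

**The role of a single pass.** On each cube, a Haar coefficient of $p_i$ is a polynomial in $w$. Let $e_i$ be the difference between its coefficient vector and that of the population least-squares fit. For the recursion with $\lambda_i\equiv1$,

$$
\mathbb E[e_i\mid\mathcal D_{1:n_0}]=(I-\eta_iH_c\Sigma_c)\,\mathbb E[e_{i-1}\mid\mathcal D_{1:n_0}],\qquad\Sigma_c=\mathbb E\hat\Sigma_c.
$$

An error in $H_c$ changes the speed of this recursion but not its fixed point. The constant steps in (3) erase the initial value, and the steps $1/i$ then give the efficient variance. Unrolling (5) produces sums over distinct observations of every order, which play the part of the higher-order corrections of Liu et al. (2017). The stratified update (4) avoids evaluating the regression at the observations used to update it.

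**Tuning.** The outcome predictive is deliberately undersmoothed, and its tuning does not aim at the best predictive score. We have not optimised the logarithmic factors, which are far too conservative for ordinary sample sizes. Theorem 1 does not depend on their values. The other results are asymptotic, and we report no numerical study.

**Other outcomes.** An atom in the outcome distribution can be spread over an interval with independent uniform noise. Discrete and zero-inflated outcomes are therefore covered whenever the recoded outcome satisfies Assumptions 2 and 3.

### 3.2 Densities and conditional counterfactual distributions

Local features are obtained by smoothing the same posterior draws. Fix $P\in\mathcal P$ and $\delta>0$, and consider two cases.

**(a) A counterfactual density.** Let $\theta$ be the density of $Y(x)$ at $y_0\in(0,1)$, and suppose this density is $\tau$-Hölder. Let $L$ be a compactly supported kernel of bounded variation, with integral one and vanishing moments of orders $1,\dots,\lceil\tau\rceil-1$. With $a=1$, put

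$$
\theta_i=s^{-1}\int L\{(y-y_0)/s\}\,dF_i(y).
$$

Assume $\alpha+\beta>d/2$, $s\to0$ and $ns\ge n^\delta$.

**(b) A conditional effect.** Let $g$ have bounded variation and not be almost everywhere constant. For example, take $g=1_{[0,y]}$ with $0<y<1$. Suppose that

$$
\Delta(w)=\mathbb E[g(Y(1))-g(Y(0))\mid W=w]
$$

is $\tau$-Hölder, and let $\theta=\Delta(w_0)$ at an interior point. Let $\Delta_i$ be the corresponding contrast under $p_i$. Fit a polynomial of degree $\lceil\tau\rceil-1$ to $\Delta_i$ by least squares under the measure $L\{(w-w_0)/b\}\,d\mu_i$, where $L\not\equiv0$ is non-negative, smooth and compactly supported. Let $\theta_i$ be the fitted value at $w_0$. Assume $b\to0$ and

$$
n^\delta\le nb^d\le n^{2(\alpha+\beta)/d-\delta}.
$$

**Theorem 3 (Local estimands).** *There are numbers $\varsigma_n$, of order $(ns)^{-1/2}$ in case (a) and $(nb^d)^{-1/2}$ in case (b), such that*

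$$
\theta_n-\theta=\varsigma_nZ_n+R_n,\qquad Z_n\Rightarrow\mathrm N(0,1).
$$

*Here $R_n=O_P(s^\tau)$ in case (a) and $R_n=O_P(b^\tau)$ in case (b). The posterior law of $(\theta_\infty-\theta_n)/\varsigma_n$ converges weakly to $\mathrm N(0,1)$ in probability.*

With $s\asymp n^{-1/(2\tau+1)}$ and $b\asymp n^{-1/(2\tau+d)}$, the posteriors contract at rates $n^{-\tau/(2\tau+1)}$ and $n^{-\tau/(2\tau+d)}$. These are the classical rates for a $\tau$-Hölder target when all potential outcomes are observed. Undersmoothing by any slowly diverging factor gives credible intervals with asymptotically exact coverage.

In case (b), this bandwidth is allowed whenever $\alpha+\beta>d\tau/(2\tau+d)$. The same boundary is the elbow in the minimax rate for conditional average effects found by Kennedy et al. (2024).

## 4 Extension to instrumental variables

Let the treatment $X$ and an instrument $Z$ be binary. In place of Assumption 1, suppose that $Z$ is randomly assigned given $W$, satisfies exclusion and monotonicity, and has a positive complier share.

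Code the pair $(Y,X)$ as $\tilde Y=(X+Y)/2$, and run Algorithm 1 with outcome $\tilde Y$ and treatment $Z$. Define

$$
\Theta(t)=\mathbb E\big[P(\tilde Y\le t\mid Z=0,W)-P(\tilde Y\le t\mid Z=1,W)\big].
$$

Then $\Theta(1/2)$ is the complier share. The identification formulae of Imbens and Rubin (1997), in the covariate form used by Steiner and Steel (2026), become

$$
P(Y(0)\le y\mid CP)=\frac{\Theta(y/2)}{\Theta(1/2)},\qquad P(Y(1)\le y\mid CP)=1-\frac{\Theta\{(1+y)/2\}}{\Theta(1/2)},\tag{7}
$$

where $CP$ denotes the compliers.

**Corollary 1 (Complier distributions).** *Suppose that the law of $(\tilde Y,Z,W)$ is a fixed element of $\mathcal P$ and $\alpha+\beta>d/2$. The plug-in estimator of (7) is asymptotically linear, uniformly in $y$, with the nonparametric efficient influence function. Centred at this estimator and scaled by $\sqrt n$, the martingale posterior converges weakly in probability to the same Gaussian limit.*

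*Proof.* Theorem 2 applies to $\Theta$, and (7) is Fréchet differentiable in the supremum norm wherever $\Theta(1/2)>0$. Apply the delta method. ∎

As (7) involves a difference, individual complier draws need not be monotone. This does not affect the corollary.

## 5 Conclusion

Exact predictive coherence is compatible with efficient inference on counterfactual distributions down to the smoothness threshold for root-$n$ estimation. One set of draws serves for marginal, conditional and complier estimands, and the influence function arises from the recursion without being supplied to it.

Some questions remain. We do not treat the boundary $\alpha+\beta=d/2$ or continuous treatments. Assumption 2 excludes outcome densities that approach zero. The rule also depends on the sample size, as a sieve prior does. It would be useful to have a version without this dependence, with constants suited to moderate samples.

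## A Proofs

### A.1 Proof of Theorem 1

The function $U_i(y,w;y')$ integrates to zero in $y$. Together with the choice of $\lambda_i$, this shows that $p_i$ is a conditional density.

The function $U_i$ also integrates to zero against $p_{i-1}(y'\mid X_i,W_i)\,dy'$. Given the past and $(X_i,W_i)$, both $\mu_i$ and $\lambda_i$ are therefore known, and $p_i$ has mean $p_{i-1}$. Averaging (4) over $S_i$ gives $\mu_{i-1}$. All the martingale properties follow by iterated expectation.

Each $p_i(\cdot\mid x,w)$ is a density that is constant on dyadic intervals of length $2^{-J-1}$, so it is bounded by $2^{J+1}$. Thus $p_i$ is a bounded martingale in a finite-dimensional space of bounded functions. Likewise, $\mu_i$ is a martingale of probability measures on a fixed finite set. Both converge as stated. ∎

### A.2 Setup and auxiliary results

**Conventions.** We allow $P\in\mathcal P$ to vary with $n$, which yields the uniform statements. Constants $C$ do not depend on $n$ or $P$, and $n$ is large. Norms $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to Lebesgue measure, and $|c|$ is the volume of a cube.

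Put $\epsilon=\ell^{-3/2}$ and $r=\lfloor d/2\rfloor+1$, so that $d/2<r\le d$. Capping $\alpha$ and $\beta$ at $r$ preserves the hypotheses, after adjusting $M$ and $\delta$. We therefore assume $\alpha,\beta\le r$ and set $\kappa=\min\{1,(\alpha+\beta)/d\}$. The tuning gives

$$
J\le C\ell,\qquad 2^J=n^{1-o(1)},\qquad h_j^d\asymp2^j\ell^9/n,\qquad n_0h_j^d\ge2^j\ell^4.
$$

There are $n^{o(1)}$ strata, and $h_J$ tends to zero faster than any power of $1/\ell$.

We use two martingale results.

- *Freedman's (1975) inequality.* If a martingale starts at zero, has increments bounded by $R$ and has total conditional variance at most $V$, its absolute value ever reaches $u$ with probability at most $2\exp\{-u^2/(2V+2Ru)\}$.
- *The martingale central limit theorem* (Hall and Heyde, 1980, Corollary 3.1). If the increments of a martingale array are bounded by constants tending to zero, and the total conditional variance tends in probability to a constant $V$, then the sum converges in law to $\mathrm N(0,V)$.

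**Scales.** For $b,s\in(0,1]$, say that $(a,g)$ has *scale* $(b,s)$ if:

- $a$ vanishes for $w$ outside a cube $B$ of side at most $Cb$, and its derivatives in $w$ of order $k\le r$ are bounded by $Cb^{-k}$;
- $g$ has supremum norm and total variation at most $C$, and $\|g\|_1\le Cs$.

Throughout, we put $\sigma_n=(b^ds/n)^{1/2}$ and assume that, for some $\delta>0$,

$$
n^\delta\le nb^ds\le n^{-\delta}(ns)^{2\kappa}.\tag{8}
$$

This holds in Theorem 2 with $b=s=1$, in Theorem 3(a) with $b=1$, and in Theorem 3(b) with $s=1$.

Let $g_j$ be the projection of $g$ on *level* $j$, the span of $\{\psi_{jk}\}_k$. Then $g^\circ=\int g+\sum_{j\le J}g_j$ is the average of $g$ over dyadic intervals of length $2^{-J-1}$. Let $p^\circ$ be the same average of $p(y\mid x,w)$ in $y$, which takes values in $[1/M,M]$. The bounds on $g$ give

$$
\|g_j\|_1+\|g_j\|_2^2\le C\min(s,2^{-j}),\qquad\|g-g^\circ\|_1+\|g-g^\circ\|_2^2\le C2^{-J}.
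$$

**Approximation.** Fix $x$. Let $\Pi_j$ be the orthogonal projection in $L_2\{p(x\mid w)p(w)\,dw\}$ onto the span of the entries of $q_c$, $c\in\mathcal C_j$. By Assumption 2, the eigenvalues of $\Sigma_c$ are of order $|c|$. Hence $\sup_c|\Pi_jf|\le C|c|^{-1}\int_c|f|$.

Put $\nu_c=\min(|c|,b^d)$ if $c$ meets $B$, and $\nu_c=0$ otherwise. Then $\sum_{c\in\mathcal C_j}\nu_c\le Cb^d$. For $w\in c\in\mathcal C_j$, let $A_j(w)=1_B(w)+\nu_c/|c|$, so that $A_j\le2$ and $\int A_j\le Cb^d$. With $\rho_j=\min\{1,h_j^\alpha+(h_j/b)^r\}$, we have, for every integrable $g$,

$$
\|m_g-\Pi_jm_g\|_\infty\le Ch_j^\beta\|g\|_1,\qquad|\gamma-\Pi_j\gamma|\le C\rho_jA_j.\tag{9}
$$

The first bound follows from Taylor's theorem. For the second, write $\gamma=\sum_{x'}a(x',\cdot)\,p(x'\mid\cdot)/p(x\mid\cdot)$. If $h_j\le b$, approximate the weight and the ratio by Taylor polynomials, whose product has degree at most $2(r-1)\le d$. If $h_j>b$, then $\rho_j=1$ and it suffices to use $|\gamma|\le C1_B$.

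We also need

$$
\sum_{j\le J}(\epsilon+\rho_j)\|g_j\|_2+2^{-J/2}=o(\sqrt s),\qquad b^d\sum_{j\le J}\rho_jh_j^\beta\|g_j\|_1+b^d2^{-J}=o(\sigma_n).\tag{10}
$$

For the first claim, use $\rho_j\le h_J^\alpha+(h_j/b)^{d/2}$. The sum is then at most $C\ell\sqrt s\,\{\epsilon+h_J^\alpha+(\ell^9/(nb^ds))^{1/2}\}$, and $2^Js\to\infty$. For the second, use $\rho_jh_j^\beta\le h_j^{d\kappa}+(h_j/b)^r$ and $2^{jt}\min(s,2^{-j})\le s^{1-t}$ for $0<t\le1$. The left side is at most

$$
n^{o(1)}b^ds\,\{(ns)^{-\kappa}+(nb^ds)^{-r/d}\}.
$$

Since $\sigma_n=b^ds\,(nb^ds)^{-1/2}$, the claim follows from (8) and $r>d/2$.

**Good events.** Let $E_0$ be the event that, for all treatment levels, cubes and strata $S$,

$$
\begin{gathered}
\|\hat\Sigma_c-\Sigma_c\|\le C\epsilon|c|,\qquad|\mu_{n_0}(S)/\mu(S)-1|\le\epsilon,\\
|(\mu_{n_0}-\mu)[aq_c]|\le C\epsilon\nu_c,\qquad\mu_{n_0}(W\in c\cap B)\le C\nu_c.
\end{gathered}
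$$

We have $n_0\min(|c|,b^d)\ge\ell^4$ and $n_0\mu(S)=n^{1-o(1)}$. Freedman's inequality and a union bound therefore give $P(E_0)\to1$. On $E_0$, $\|H_c\Sigma_c-I\|\le C\epsilon$ and $\|H_c\|\le C/|c|$.

Call $\tilde\mu=\sum_S\omega_S\,\mu_{n_0}(\cdot\mid S)$ *balanced* if $|\omega_S/\mu(S)-1|\le n^{-1/3}$ for all $S$. On $E_0$, a balanced measure has density $1+O(\epsilon)$ with respect to $\mu_{n_0}$. Hence

$$
|(\tilde\mu-\mu)[aq_c]|\le C\epsilon\nu_c,\quad\tilde\mu[|a|1_c]\le C\nu_c,\quad\tilde\mu[1_c]\le C|c|,\quad\tilde\mu[A_j]\le Cb^d.\tag{11}
$$

Let $E_1$ be the event that $|\mu_{n_0}(S)/\mu(S)-1|\le\epsilon$ and $|\mathbb P_n(S)/\mu(S)-1|\le n^{-1/3}$ for all $S$. It depends only on $S_{1:n}$, and $P(E_1)\to1$ by Chebyshev's inequality. On $E_1$, the measure $\mu_n=\sum_S\mathbb P_n(S)\mu_{n_0}(\cdot\mid S)$ is balanced.

**Lemma 1 (The covariate update).** *Let $f$ be a non-random function of $(X,W)$, and let $\bar f$ be its conditional mean given the stratum. Then*

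$$
\mathbb E\big[(\mu_n[f]-\mathbb P_n[f])^21_{E_1}\big]\le C\mu[(f-\bar f)^2]/n_0.
$$

*Proof.* On $E_1$, $\mu_n$ gives observation $i$ a weight $\omega_i$ that depends only on $S_{1:n}$. We have $\omega_i\le2/n_0$ for $i\le n_0$ and $\omega_i=0$ otherwise. Since $\mu_n[\bar f]=\mathbb P_n[\bar f]$, the difference equals $\sum_i(\omega_i-1/n)(f-\bar f)(X_i,W_i)$. Given $S_{1:n}$, its terms are independent and centred. Summing their variances gives the bound. ∎

**The linear recursion.** Consider (5) on the observed data with every $\lambda_i$ set to one. Take $g$ in level $j\le J$, and write $m=m_g$ and $m_i=m_{i,g}$. Then $m_{n_0}=0$ and

$$
m_i=m_{i-1}+\eta_i1\{X_i=x\}K_j^x(\cdot,W_i)\{g(Y_i)-m_{i-1}(W_i)\}.
$$

Write $m_i-\Pi_jm=\sum_cq_c^\top e_{i,c}$, and put

$$
z_{t,c}=1\{X_t=x\}q_c(W_t),\quad\xi_{t,c}=z_{t,c}\{g(Y_t)-\Pi_jm(W_t)\},\quad\zeta_{t,c}=(\Sigma_c-z_{t,c}z_{t,c}^\top)e_{t-1,c}.
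$$

For $t>n_0$, both $\xi_{t,c}$ and $\zeta_{t,c}$ are martingale differences, the first by the definition of $\Pi_j$. Dropping $c$ and solving the recursion gives

$$
e_i=\Phi_{n_0,i}\,e_{n_0}+\sum_{t=n_0+1}^i\eta_t\Phi_{t,i}H(\xi_t+\zeta_t),\qquad\Phi_{t,i}=\prod_{u=t+1}^i(I-\eta_uH\Sigma).\tag{12}
$$

The matrices $\Phi_{t,i}$ depend only on $\mathcal D_{1:n_0}$, and $|e_{n_0}|\le C\|g\|_1$.

For $n_0\le t\le i\le n$, let $\phi_{t,i}=\prod_{u=t+1}^i(1-\eta_u)$ and $\Lambda_{t,i}=\sum_{u=t+1}^i\eta_u\le4\ell$. On $E_0$, factoring out $\phi_{t,i}$ gives $\|\Phi_{t,i}/\phi_{t,i}-I\|\le e^{C\epsilon\Lambda_{t,i}}-1$. Also, $\sum_t\eta_t\phi_{t,i}\le1$ by telescoping. Since $\epsilon\ell\to0$,

$$
\|\Phi_{t,i}-\phi_{t,i}I\|\le C\epsilon\Lambda_{t,i}\phi_{t,i},\qquad\|\Phi_{t,i}\|\le2\phi_{t,i},\qquad\sum_{t\le i}\eta_t^2\phi_{t,i}^2\le\frac1{n_0}.\tag{13}
$$

Moreover, $\phi_{n_0,i}\le n^{-2}$ for $i\ge n_1$, and

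$$
\sum_{t=n_0+1}^n\|\eta_t\Phi_{t,n}H\Sigma-I/n\|^2\le C\epsilon^2/n.\tag{14}
$$

To verify (14), note that $\eta_t\phi_{t,n}=1/n$ for $t>n_1$. Each such term is thus at most $C\epsilon^2\{1+\log(n/t)\}^2/n^2$. For $t\le n_1$, we have $\phi_{t,n}=\phi_{t,n_1}n_1/n$, so these terms sum to at most $C\{n_1^2/(n^2n_0)+n_1/n^2\}\le C\epsilon^2/n$.

**Lemma 2 (The positivity constraint is inactive).** *With probability tending to one, jointly over the data and the resampling, $\mu_\infty$ is balanced, $\lambda_i=1$ for every $i$, and $\sup_{i\ge n}\|p_i-p^\circ\|_\infty\le C\ell\epsilon$.*

*Proof.* Work on $E_0\cap E_1$. Since $|D_j|\le2^j$,

$$
|\eta_iU_i|\le C\sum_{j\le J}2^j/(n_0h_j^d)\le C\ell^{-3}.
$$

Hence $\lambda_i=1$ whenever $p_{i-1}\ge1/(2M)$.

*Observed data.* Apply (12) to $g=D_j(y,\cdot)$, for which $\|g\|_1=1$ and $\|g\|_\infty=\|g\|_2^2=2^j$. Temporarily multiply $\zeta_t$ by $1\{|e_{t-1}|\le2|e_{n_0}|+1\}$. For fixed $i$, the increments and the total conditional variance of the sum in (12) are then both at most $C2^j/(n_0|c|)\le C\ell^{-4}$.

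There are only polynomially many distinct sums as $i\le n$, $x$, $j$, $c$ and $y$ vary. By Freedman's inequality, all are $O(\epsilon)$ with probability tending to one. Induction on $i$ then shows that the temporary indicators all equal one.

By (13) and $\Lambda_{t,i}\phi_{t,i}\le1$, the first term of (12) is $\phi_{n_0,i}e_{n_0}+O(\epsilon)$. Together with (9), this gives $m_i=(1-\phi_{n_0,i})m+O(\epsilon)$. Summing over levels, the linear recursion satisfies

$$
p_i=\phi_{n_0,i}+(1-\phi_{n_0,i})\,p^\circ+O(\ell\epsilon),\qquad n_0\le i\le n,
$$

uniformly. The right side exceeds $1/(2M)$, so by induction the linear recursion coincides with (5). In particular, $\|p_n-p^\circ\|_\infty\le C\ell\epsilon$.

*Imputed data.* By (4), the imputed strata form a Pólya urn. The vector $(\mu_\infty(S))_S$ is therefore Dirichlet with parameters $(n\mathbb P_n(S))_S$. Given the data and $\mu_\infty$, the imputed pairs $(X_i,W_i)$ are independent with law $\mu_\infty$. Outcomes do not enter (4), so this conditioning leaves the conditional law $p_{i-1}$ of $Y_i$ unchanged. Chebyshev's inequality shows that $\mu_\infty$ is balanced with probability tending to one.

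Condition on data as above and on a balanced $\mu_\infty$. Let $T$ be the first $i>n$ with $\|p_i-p_n\|_\infty>\ell\epsilon$. For $g=D_j(y,\cdot)$, the coefficient vector of $m_i-m_n$ on a cube $c$, stopped at $T$, is a martingale. By (11), its increments and total conditional variance are at most $C2^j/(n|c|)\le C\ell^{-9}$. Freedman's inequality bounds all these martingales by $C\ell^{-4}$, with probability tending to one. Summing over levels gives $\|p_{i\wedge T}-p_n\|_\infty\le C\ell^{-3}$ for all $i\ge n$, which forces $T=\infty$. ∎

**Lemma 3 (Expansion on the observed data).** *There is an event $E$, with probability tending to one, on which every $g$ in a level $j\le J$ satisfies*

$$
\mu_n[a(m_{n,g}-m_g)]=\mathbb P_n[\chi_g]+\mathrm{Bias}_j(g)+R_j(g).
$$

*All terms are linear in $g$, and*

$$
|\mathrm{Bias}_j(g)|\le Cb^d\rho_jh_j^\beta\|g\|_1,\qquad\mathbb E[R_j(g)^21_E]^{1/2}\le C(\epsilon+\rho_j)\|g\|_2(b^d/n)^{1/2}.
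$$

*Consequently, if $(a,g)$ has scale $(b,s)$, then $\mu_n[a(m_{n,g}-m_g)]=\mathbb P_n[\chi_g]+o_P(\sigma_n)$.*

*Proof.* Let $E$ be the part of $E_0\cap E_1$ on which $\lambda_i=1$ for all $i\le n$. It suffices to bound the errors of the linear recursion on $E_0\cap E_1$. Write $\mathbb E_0$ for expectation given $\mathcal D_{1:n_0}$, on $E_0$, and put $v=\|g\|_2(b^d/n)^{1/2}$.

*Step 1: second moments.* Let $u_{t,c}$ be vectors determined by $\mathcal D_{1:n_0}$. Martingale differences at different times are uncorrelated, and for each $t$ at most one $z_{t,c}$ is non-zero. Bounding each conditional variance by the uncentred second moment gives

$$
\begin{aligned}
\mathbb E_0\Big(\sum_{t,c}u_{t,c}^\top\xi_{t,c}\Big)^2&\le C\|g\|_2^2\sum_{t,c}|c|\,|u_{t,c}|^2,\\
\mathbb E_0\Big(\sum_{t,c}u_{t,c}^\top\zeta_{t,c}\Big)^2&\le C\sum_{t,c}|c|\,|u_{t,c}|^2\,\mathbb E_0|e_{t-1,c}|^2.
\end{aligned}\tag{15}
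$$

Applied to (12), with (13), this yields

$$
\mathbb E_0|e_i|^2\le C\phi_{n_0,i}^2\|g\|_2^2+C\ell^{-4}\Big(\|g\|_2^2+\max_{n_0\le t<i}\mathbb E_0|e_t|^2\Big).
$$

By induction, $\mathbb E_0|e_i|^2\le C\|g\|_2^2$ for $n_0\le i\le n$. Substituting back gives $\mathbb E_0|e_i|^2\le C\epsilon^2\|g\|_2^2$ for $i\ge n_1$.

*Step 2: the linear term.* The measure $\bar\mu=\sum_S\mu(S)\mu_{n_0}(\cdot\mid S)$ is balanced and determined by $\mathcal D_{1:n_0}$. Define

$$
u_{t,c}^\top=\bar\mu[aq_c]^\top\eta_t\Phi_{t,n}H_c,\qquad u_c^\top=n^{-1}\mu[aq_c]^\top\Sigma_c^{-1}.
$$

By (12),

$$
\bar\mu[a(m_n-\Pi_jm)]=\sum_{t,c}u_{t,c}^\top(\xi_{t,c}+\zeta_{t,c})+O(b^dn^{-2}\|g\|_1).
$$

From (11), (14) and $n_1/n\le C\epsilon^2$,

$$
\sum_t|u_{t,c}-u_c|^2+\sum_{t\le n_1}|u_{t,c}|^2\le\frac{C\epsilon^2\nu_c^2}{n|c|^2},\qquad\sum_t|u_{t,c}|^2\le\frac{C\nu_c^2}{n|c|^2}.
$$

Now use (15), Step 1 and $\sum_c\nu_c^2/|c|\le Cb^d$. Dropping the $\zeta$ terms and replacing $u_{t,c}$ by $u_c$ costs at most $C\epsilon v$ in root mean square.

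Since $\mu[aq_c]=\mathbb E[1\{X=x\}\gamma(W)q_c(W)]$, what remains is

$$
\frac1n\sum_{t=n_0+1}^n1\{X_t=x\}\,\Pi_j\gamma(W_t)\,\{g(Y_t)-\Pi_jm(W_t)\}.
$$

These summands and $\chi_g$ all have mean zero. By (9) and $n_0/n\le\epsilon^2$, this expression differs from $\mathbb P_n[\chi_g]$ by at most $C(\epsilon+\rho_j)v$ in root mean square.

*Step 3: replacing $\bar\mu$ by $\mu_n$.* On $E_1$,

$$
|(\mu_n-\bar\mu)[a(m_n-\Pi_jm)]|\le n^{-1/3}\sum_S|\bar\mu[a1_S(m_n-\Pi_jm)]|.
$$

As $|\bar\mu[a1_Sq_c]|\le C\nu_c$, equations (12), (14) and (15) bound the root mean square of each summand by $Cv$. There are $n^{o(1)}$ strata, so the total is at most $\epsilon v$.

*Step 4: the bias.* It remains to treat $\mu_n[a(\Pi_jm-m)]$. By Lemma 1 and (9), replacing $\mu_n$ by $\mu$ costs at most $Ch_J^\beta(n/n_0)^{1/2}v\le\epsilon v$ in root mean square. By orthogonality,

$$
\mathrm{Bias}_j(g):=\mu[a(\Pi_jm-m)]=\mathbb E\big[1\{X=x\}(\gamma-\Pi_j\gamma)(W)\,(\Pi_jm-m)(W)\big],
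$$

and (9) gives the stated bound.

For the final assertion, sum over levels and use (10). The constant part of $g$ contributes zero to both sides. The function $g-g^\circ$ integrates to zero against $p_n$, so it contributes $O(b^d2^{-J})$ to the left side. It contributes $O_P\{(b^d2^{-J}/n)^{1/2}\}$ to $\mathbb P_n[\chi_g]$. Both are negligible by (10). ∎

**Lemma 4 (Expansion on the imputed data).** *If $(a,g)$ has scale $(b,s)$, then*

$$
\mu_\infty[a(m_{\infty,g}-m_{n,g})]=\sum_{i>n}\frac{1\{X_i=x\}\gamma(W_i)}{i}\{g(Y_i)-m_{i-1,g}(W_i)\}+o_P(\sigma_n).\tag{16}
$$

*For finitely many triples $(x,a,g)$ of the same scale, collect the left sides in a vector and divide by $\sigma_n$. Given $\mathcal D_{1:n}$ and $\mu_\infty$, the law of this vector is within $o_P(1)$ of $\mathrm N\{0,\operatorname{Var}(\chi)/(b^ds)\}$ in bounded Lipschitz distance. Here $\chi$ is the vector of the corresponding functions $\chi_g$.*

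*Proof.* Condition as in the second part of the proof of Lemma 2, and stop at $T$. Recall that $T=\infty$ with probability tending to one. For $w\in c\in\mathcal C_j$, define $\hat\gamma_j(w)=\mu_\infty[aq_c]^\top H_cq_c(w)$. By (9) and (11),

$$
|\hat\gamma_j-\gamma|\le C(\epsilon+\rho_j)A_j.
$$

Put $G(y,w)=\sum_{j\le J}\hat\gamma_j(w)g_j(y)$. For $n<i\le T$, (5) gives

$$
\mu_\infty[a(m_{i,g}-m_{i-1,g})]=\frac{1\{X_i=x\}}{i}\Big\{G(Y_i,W_i)-\int G(y,W_i)\,p_{i-1}(y\mid x,W_i)\,dy\Big\}.\tag{17}
$$

Orthogonality of the Haar levels, together with (10) and (11), shows that

$$
\iint\Big\{G(y,w)-\gamma(w)\Big(g(y)-\int g\Big)\Big\}^2dy\,d\mu_\infty\le Cb^d\Big\{\sum_j(\epsilon+\rho_j)^2\|g_j\|_2^2+2^{-J}\Big\}=o(b^ds).
$$

Since $p_{i-1}\le2M$, replacing $G$ by $\gamma g$ in (17) changes the sum over $i$ by a martingale of variance $o(\sigma_n^2)$. This proves (16).

The summands in (16) are bounded by $C/n=o(\sigma_n)$. To compute their conditional covariances, let $f$ be one of the functions $g$ or a product of two of them. Uniformly over $w$ and $n<i\le T$,

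$$
\Big|\int f\,(p_{i-1}-p)\,dy\Big|\le C\ell\epsilon\|f\|_1+M\|f-f^\circ\|_1=o(s).
$$

We may therefore replace $p_{i-1}$ by $p$, at a cost of $o(b^ds)/i^2$ for the $i$th summand. What remains is $i^{-2}$ times the $\mu_\infty$-integral of a non-random function bounded by $Cs1_B$.

Replacing $\mu_\infty$ by $\mu_{n_0}$ changes this integral by $O(\epsilon b^ds)$. Replacing $\mu_{n_0}$ by $\mu$ changes it by $o_P(b^ds)$, because $n_0b^d\to\infty$. The total conditional covariance is thus $\operatorname{Var}(\chi)/n+o_P(\sigma_n^2)$.

The matrices $\operatorname{Var}(\chi)/(b^ds)$ are bounded, and the terms with $i>n^2$ have negligible variance. The result follows by applying the martingale central limit theorem to linear combinations, along subsequences on which these matrices converge. ∎

### A.3 Proof of Theorem 2

Here $b=s=1$, $\kappa>1/2$ and $\rho_j\le2h_j^\alpha\le\epsilon$. Write $g_y=1_{[0,y]}$. Its component $g_{y,j}$ in level $j$ is a single wavelet, with coefficient at most $2^{-j/2}$ in absolute value. Any linear functional $Z$ therefore satisfies

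$$
\sup_y|Z(g_{y,j})|\le2^{-j/2}\max_k|Z(\psi_{jk})|.\tag{18}
$$

**The uniform expansion.** We have

$$
\Psi_n(g)-\Psi(g)-\mathbb P_n[\varphi_g]=\big\{\mu_n[a(m_{n,g}-m_g)]-\mathbb P_n[\chi_g]\big\}+(\mu_n-\mathbb P_n)[am_g].\tag{19}
$$

For $g=1$ or $g=\psi_{jk}$, the function $am_g$ oscillates by at most $Ch_J^{\beta\wedge1}$ on each stratum. By Lemma 1, the last term in (19) has root mean square at most $\epsilon/\sqrt n$ on $E$. For $g=1$ the first term vanishes. For $g$ in level $j$, absorb the last term into the remainder $R_j$ of Lemma 3.

Bounding the maximum in (18) by the Euclidean norm gives

$$
\mathbb E\Big[1_E\sup_y\sum_{j\le J}|R_j(g_{y,j})|\Big]\le C\ell\epsilon/\sqrt n=o(n^{-1/2}).
$$

The total bias is at most $C\sum_jh_j^{\alpha+\beta}2^{-j}\le n^{-\kappa+o(1)}=o(n^{-1/2})$.

Finally, $|g_y-g_y^\circ|$ is bounded by the indicator of a dyadic interval $I$ of length $2^{-J-1}$. Its contribution to (19) is at most $C\{2^{-J}+\max_I\mathbb P_n(Y\in I)\}$. Since $n2^{-J}\ge\ell^9$, Freedman's inequality shows that this is $O_P(2^{-J})$. This proves the expansion in (i), and also its version with $g_y^\circ$ in place of $g_y$ in the linear term.

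**Finitely many levels.** Fix $j_0$, and let $g$ range over $1$ and the $\psi_{jk}$ with $j\le j_0$. The variables $\sqrt n\,\mathbb P_n[\varphi_g]$ obey the Lindeberg central limit theorem. For the posterior, write

$$
\Psi_\infty(g)-\Psi_n(g)=(\mu_\infty-\mu_n)[am_{n,g}]+\mu_\infty[a(m_{\infty,g}-m_{n,g})].\tag{20}
$$

Put $f_i=\mu_n[am_{n,g}\mid S_i]$ for $i\le n$, and let $\bar f$ be their average. By the Dirichlet representation, the first term in (20) is distributed as $\sum_i\Gamma_i(f_i-\bar f)/\sum_i\Gamma_i$, with independent standard exponential $\Gamma_i$.

Lemma 2 and the oscillation bound give $\max_i|f_i-a(X_i,W_i)m_g(W_i)|=o_P(1)$. By the Lindeberg theorem, $\sqrt n$ times the first term is conditionally asymptotically normal with covariance $\operatorname{Var}(am_g)$.

By Lemma 4, $\sqrt n$ times the second term is asymptotically normal with covariance $\operatorname{Var}(\chi_g)$, even conditionally on $\mu_\infty$. The two terms are therefore asymptotically independent. Since $\mathbb E[\chi_g\mid X,W]=0$, their covariances add to $\operatorname{Var}(\varphi_g)$. These statements hold jointly over the chosen $g$ and $(x,a)$.

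**The remaining levels.** By (18), a linear process with $\mathbb E\max_k|Z(\psi_{jk})|\le C2^{j/4}$ satisfies

$$
\mathbb E\sup_y\sum_{j>j_0}|Z(g_{y,j})|\le C2^{-j_0/4}.\tag{21}
$$

Uniformly bounded fourth moments of $Z(\psi_{jk})$ suffice for this. We check the processes in turn.

- The Gaussian process indexed by $\varphi_g$ has bounded variances at $g=\psi_{jk}$. Thus (21) holds, and $\mathbb G_P$ has continuous paths.
- For $j\le J$, consider $\sqrt n\,\mathbb P_n[\varphi_{\psi_{jk}}]$ and $\sqrt n$ times the stopped sum of (17). Both are martingales with total conditional variance at most $C$ and increments at most $C2^{j/2}/\sqrt n\le C$. Freedman's inequality bounds their fourth moments.
- For any $f$ determined by the data, the Dirichlet variance formula gives
$$
\mathbb E\big[\{(\mu_\infty-\mu_n)[f]\}^2\mid\mathcal D_{1:n}\big]\le\mu_n[f^2]/n.\tag{22}
$$
When $p_n\le2M$, we have $|am_{n,\psi_{jk}}|\le C2^{-j/2}$. Hence $\sqrt n$ times the first term in (20) has expected maximum over $k$ at most $C$.

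The posterior process has no components above level $J$, and its bounds hold conditionally, on events of probability tending to one. Letting first $n\to\infty$ and then $j_0\to\infty$ proves both statements in bounded Lipschitz distance. ∎

### A.4 Proof of Theorem 3

**(a)** The pair $a=1$, $g=L\{(\cdot-y_0)/s\}$ has scale $(1,s)$. Assumption 2 gives $\operatorname{Var}(\chi_g)\asymp s$. Set $\varsigma_n^2=\operatorname{Var}(\chi_g)/(ns^2)$.

The function $m_g$ is $O(s)$ and oscillates by $O(sh_J^{\beta\wedge1})$ on strata. Lemma 1 therefore gives $(\mu_n-\mu)[m_g]=O_P(s/\sqrt n)$. Similarly, Lemma 2 and (22) give $(\mu_\infty-\mu_n)[m_{n,g}]=O_P(s/\sqrt n)$. Both are $o_P(\sigma_n)$.

By Lemma 3 and the Lindeberg theorem, $\{\theta_n-\Psi(g)/s\}/\varsigma_n$ converges to $\mathrm N(0,1)$. Taylor's theorem gives $\Psi(g)/s-\theta=O(s^\tau)$. The posterior statement follows from (20) and Lemma 4.

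**(b)** Let $q(w)$ be the vector of monomials of degree at most $\lceil\tau\rceil-1$ in $(w-w_0)/b$, with the constant first. Write $L_b=L\{(\cdot-w_0)/b\}$ and $Q_{\tilde\mu}=b^{-d}\tilde\mu[L_bqq^\top]$. Let $\theta(\tilde\mu,f)$ be the first coordinate of

$$
Q_{\tilde\mu}^{-1}\,b^{-d}\,\tilde\mu[L_b\,q\,f],
$$

so that $\theta_i=\theta(\mu_i,\Delta_i)$. The eigenvalues of $Q_\mu$ are bounded above and away from zero. Both $Q_{\mu_n}$ and $Q_{\mu_\infty}$ equal $Q_\mu+o_P(1)$, because these measures are balanced and $n_0b^d\to\infty$.

The fit reproduces polynomials, so $\theta(\mu_n,\Delta)=\theta+O_P(b^\tau)$. Each entry of $L_bq$, paired with $g$, has scale $(b,1)$. Applying Lemma 3 to these entries, at both treatment levels, gives

$$
\theta(\mu_n,\Delta_n-\Delta)=b^{-d}\,\mathbb P_n[\chi^1_g-\chi^0_g]+o_P\{(nb^d)^{-1/2}\}.
$$

Here $\chi_g^x$ is defined by (2), with $a$ the first coordinate of $Q_\mu^{-1}L_bq$.

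This weight is bounded, vanishes outside a cube of side $Cb$, and satisfies $\mu[a]=b^d$. Hence $\mu[a^2]\asymp b^d$. The conditional variance of $g(Y)$ is bounded below by Assumption 2, so

$$
\varsigma_n^2:=\frac{\operatorname{Var}(\chi^1_g-\chi^0_g)}{nb^{2d}}\asymp\frac1{nb^d}.
$$

The Lindeberg theorem now gives the statement about $\theta_n$.

For the posterior, let $f_n$ be the residual of $\Delta_n$ from its polynomial fit under $\mu_n$. Then

$$
\theta_\infty-\theta_n=\theta(\mu_\infty,\Delta_\infty-\Delta_n)+\theta(\mu_\infty,f_n).
$$

By Lemma 4, the first term divided by $\varsigma_n$ has a standard normal limit given the data.

By Lemma 2, $\Delta_n=\theta+o_P(1)$ uniformly on the support of $L_b$, so $f_n=o_P(1)$ uniformly there. The normal equations give $\mu_n[L_bqf_n]=0$. Therefore (22) shows that the second term is $o_P\{(nb^d)^{-1/2}\}$, which completes the proof. ∎
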